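# Nearly Optimal Depth of Ancilla-Free Hamming Weight Preserving Circuits for Fermionic Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamming Weight Preserving (HWP) circuits conserve particle number gate by gate, and two-qubit HWP gates generate every unitary on a weight sector. Universality does not say what it costs to reproduce Fermi statistics with these gates. We determine the worst-case cost of one fermionic layer up to logarithmic factors. The setting is $k$ fermions in $n$ modes, stored in the weight-$k$ sector of $n$ fully connected qubits, with $n$ large, $2\le k\le n/2$ and no ancillas. For every unitary encoding into this sector, some layer of disjoint fermionic gates needs $\Omega(n^2/k)$ HWP gates, hence depth $\Omega(n/k)$, to reach a small constant loss. Conversely, in the Jordan–Wigner encoding every layer can be approximated to loss $\varepsilon$ in depth $O((n/k)\log^5(k/\varepsilon))$. Unconstrained gates need only polylogarithmic depth, so the price of the symmetry is the inverse filling, up to logarithms. In the Jordan–Wigner encoding we also prove lower bounds for an explicit Fermi–Hubbard hopping layer, for circuits with ancillas, and for preparing the ground state of a specific three-particle Hamiltonian.

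**Index Terms:** Fermionic Simulation, Symmetry-Preserving Circuits, Circuit Lower Bounds

## I. Introduction

Fermionic simulation is a central application of quantum computers, and the Hamiltonians of interest usually conserve particle number. It is attractive to conserve this number in every gate, because the state then stays in the physical sector. Yan et al. [1] studied when two-qubit HWP gates are universal on that sector. They proposed their BS gate as a hardware-efficient replacement for the non-local excitation operators of Hamiltonian-driven ansätze.

Whether the replacement is efficient cannot be read from a Lie algebra. Qubit excitations are hard-core bosons, so a circuit must create the fermionic exchange signs itself. For one layer of fermionic gates on $n$ modes, a swap network does this with HWP gates in depth $O(n)$ [4]. Gates that break the symmetry do it in polylogarithmic depth [6], [7]. We ask whether this gap is real, and whether a better encoding could remove it.

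The answer depends on the filling $k/n$. For large $n$, $2\le k\le n/2$, full connectivity and no ancillas, the optimal worst-case depth at loss $\varepsilon\le10^{-4}$ satisfies
$$\Omega\Big(\frac nk\Big)\le D_\varepsilon(n,k)\le O\Big(\frac nk\log^5\frac k\varepsilon\Big).$$
The lower bound (Theorem 3) holds for every unitary encoding into the weight-$k$ sector. For bounded $k$, swap networks are therefore optimal in size and depth even with full connectivity. The upper bound (Theorem 7) uses the Jordan–Wigner encoding and can be realized with BS gates alone. At constant filling and inverse-polynomial loss, it reduces the depth from linear to polylogarithmic.

The scale $n/k$ is the mean free time of a particle. We show that a much shallower HWP circuit acts on a typical particle as bosonic linear optics does. We then show that no change of basis makes fermionic hopping operators resemble bosonic ones. For the upper bound, the particles already in the system serve as borrowed memory.

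Two applications use the Jordan–Wigner encoding. Theorem 9 gives explicit hard layers, including a hopping layer of the dilute two-dimensional Fermi–Hubbard model, and a weaker bound that allows ancillas. Theorem 10 gives a gapped three-particle Hamiltonian whose ground state has unconstrained circuits of depth $O(\log n)$ but needs HWP depth $\Omega(n^{1/4})$ from any basis state.

## II. Preliminary

### A. Hamming Weight Preserving Circuits

Let $\mathcal H_k$ be the span of the $n$-bit strings of weight $k$, with dimension $d_k=\binom nk$. We identify strings with subsets of $[n]$, write $d=d_k$, and assume $2\le k\le n/2$ throughout. Logarithms have base 2. Norms and inner products of operators are Frobenius unless stated otherwise.

Put $b_i^\dagger=|1\rangle\langle0|_i$ and $\hat n_i=b_i^\dagger b_i$. For $v\in\mathbb C^n$ put $b^\dagger(v)=\sum_iv_ib_i^\dagger$, with adjoint $b(v)$.

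**Definition 1. HWP circuit:** An HWP gate is any one- or two-qubit unitary that preserves Hamming weight. Any two qubits may interact. The size of a circuit is its number of gates, and its depth is its number of rounds of disjoint gates.

After a change of global phase, each gate fixes the all-zero state. The restriction of the circuit to $\mathcal H_1\cong\mathbb C^n$ is then called its *one-particle matrix*.

### B. Fermionic Layers and Encodings

Let $f_i$ be the fermionic annihilation operators. For $g\in U(n)$, let $\Gamma(g)$ be the induced unitary on $\Lambda^k\mathbb C^n$.

**Definition 2. Fermionic layer:** A layer is a product of number-conserving fermionic gates acting on disjoint sets of one or two modes.

**Definition 3. Encoding and cost:** An encoding is any unitary $E:\Lambda^k\mathbb C^n\to\mathcal H_k$. As in [1], the loss of a circuit $U$ for a target $T$ on $\mathcal H_k$ is
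$$\mathcal L(U,T)=1-|\operatorname{Tr}_{\mathcal H_k}(T^\dagger U)|^2/d^2 .$$
Let $D_\varepsilon(n,k)$ be the least $D$ for which some encoding $E$ has the following property: every layer $W$ has an $n$-qubit HWP circuit $U$ of depth at most $D$ with $\mathcal L(U,EWE^\dagger)\le\varepsilon$.

The Jordan–Wigner (JW) encoding sends each ordered Slater determinant to its occupation string. For a permutation $\pi$, it sends $\Gamma(\pi)$ to $O_\pi Z_\pi$, where $O_\pi$ permutes the qubits and
$$Z_\pi|x\rangle=(-1)^{Q_\pi(x)}|x\rangle,\qquad Q_\pi(x)=\sum_{i<j,\ \pi(i)>\pi(j)}x_ix_j .\tag{1}$$

### C. Two Facts About Subsets

**Lemma 1.** Let $y$ be a uniformly random $r$-subset of $[N]$, and let $J\subseteq[N]$ have size $s$. Then
$$\big|\mathbb E(-1)^{|y\cap J|}\big|\le\exp\Big(-\frac{2r(N-r)s(N-s)}{N^2(N-1)}\Big).$$

*Proof.* A hypergeometric variable is distributed as a sum of independent Bernoulli variables [19]. If their means are $p_i$, the left side is $\prod_i|1-2p_i|\le\exp(-2\sum_ip_i(1-p_i))$. The last sum is the hypergeometric variance. ∎

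**Lemma 2** ([20]). For $r\le N/2$, the functions on $r$-subsets of $[N]$ split into irreducible representations of $S_N$, one for each $0\le j\le r$, of dimension $\binom Nj-\binom N{j-1}$. The term $j=0$ consists of the constants.

For $j\ge1$ this dimension is at least $\binom Nj/N$. Checking $j=1$ and $j=3$ directly, it is $\Omega(N)$ for all $j\ge1$ and $\Omega(N^3)$ for all $j\ge3$.

## III. Related Works

Marvian [2] characterized the restrictions that locality places on symmetric circuits. Bai and Marvian [3] synthesized general number-conserving unitaries from symmetric gates, and Yan et al. [1] treated universality within one sector. These works concern arbitrary unitaries, for which parameter counting gives lower bounds. A fermionic layer has only $O(n)$ parameters, so that method gives no superlinear bound here.

Fermionic swap networks [4], [5] are the standard number-conserving way to produce the signs in (1). Maskara et al. [6] obtained logarithmic depth using ancillas and measurements. Constantinides et al. [7] obtained depth $O(\log^2n)$ without either, and [8]–[10] give further improvements and results for lattices. These fast constructions use gates such as CNOT that change the weight. For HWP gates with full connectivity, we know of no earlier general ancilla-free construction of sublinear depth, and no superlinear size bound for a fermionic layer.

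Slow dynamics under a conservation law has been studied for other purposes. Chen, Gu and Lucas [11] bounded operator growth rates by the square root of the density. Theirs is the closest precedent for Lemma 4, whose first part is linear in the density because it averages over all modes. Yada [12] found a bottleneck slower than charge transport for design formation in random $U(1)$-symmetric circuits. Bravyi et al. [13] proved logarithmic depth obstructions for variational circuits with a $\mathbb Z_2$ symmetry.

*Remarks on Borrowed Techniques:* Our telescoping estimates are hybrid arguments in the sense of [14]. The positivity used in Lemma 6 is Zanardi's formula for operator entanglement [15]. The upper bound follows the divide-and-conquer and prefix-parity scheme of [6], [7], with the prefix circuit of [18]. It also uses borrowed qubits [17] and Barrington's commutator method [16]. The new step there is to build the borrowed qubits from particles at unknown positions.

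## IV. Methodology

### A. Theoretical Results for the Lower Bound

**Theorem 3.** There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $2\le k\le n/2$. For every encoding $E$ there is a layer $W$ such that every $n$-qubit HWP circuit $U$ with $\mathcal L(U,EWE^\dagger)\le10^{-4}$ has at least $10^{-5}n^2/k$ gates.

We need three lemmas. The first compares a circuit with linear optics.

**Lemma 4.** Let $U$ be an HWP circuit of size $S$ and depth $D$, with one-particle matrix $u$. Put $\Delta_i=Ub_i^\dagger U^\dagger-b^\dagger(ue_i)$.

(a) As maps $\mathcal H_{k-1}\to\mathcal H_k$, these operators satisfy $\sum_i\|\Delta_i\|^2\le24S\tau$, where $\tau=(k-1)d_{k-1}/n$.

(b) Every unit vector $\chi$ of mean weight at most $K$ satisfies $\sum_i\|\Delta_i\chi\|^2\le12D^2K$.

*Proof.* Consider a gate $G$ with support $I$ and one-particle matrix $g$. Put $R_x=Gb_x^\dagger G^\dagger-b^\dagger(ge_x)$. This vanishes for $x\notin I$. For $x\in I$ it acts only on $I$, has operator norm at most $1+\sqrt2$, and kills the all-zero state of $I$. Hence $R_x=R_x\Pi$, where $\Pi\le\sum_{y\in I}\hat n_y$ projects onto the strings that are nonzero on $I$.

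Let $U_t$ be the product of the first $t$ gates, with one-particle matrix $u_t$, and write $U=U_{>t}U_t$. Telescoping gives
$$\Delta_i=\sum_tU_{>t}\Big(\sum_x(u_{t-1})_{xi}R_x^{(t)}\Big)U_{>t}^\dagger .\tag{2}$$

(a) The $b_i^\dagger$ are orthogonal and have equal norms, so the two terms of $\Delta_i$ have equal norms. Therefore
$$\sum_i\|\Delta_i\|^2=2\operatorname{Re}\sum_i\langle Ub_i^\dagger U^\dagger,\Delta_i\rangle=2\operatorname{Re}\sum_{t,x}\big\langle U_tb^\dagger(u_{t-1}^\dagger e_x)U_t^\dagger,\,R_x^{(t)}\big\rangle .$$
At most $2S$ terms are nonzero. Each has the form $\langle A,R\rangle=\langle A\Pi,R\rangle$, with $A=U_tb^\dagger(v)U_t^\dagger$ and $\|v\|=1$.

On $\mathcal H_{k-1}$ we have $\operatorname{Tr}\Pi\le2\tau$ and $\operatorname{Tr}b^\dagger(v)b(v)=\tau$. Moreover,
$$b(v)b^\dagger(v)-b^\dagger(v)b(v)=\sum_i|v_i|^2(1-2\hat n_i)\le1 .$$
It follows that $\|A\Pi\|^2\le\operatorname{Tr}\Pi+\operatorname{Tr}b^\dagger(v)b(v)\le3\tau$. Also $\|R\|^2\le2(1+\sqrt2)^2\tau$. By Cauchy–Schwarz, each term has modulus at most $6\tau$.

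(b) Use (2) with $t$ indexing rounds instead of gates. The vector $\chi_t=U_{>t}^\dagger\chi$ has mean weight at most $K$. Since $u_{t-1}$ is unitary, the squared norms contributed by round $t$, summed over $i$, equal
$$\sum_x\|R_x^{(t)}\chi_t\|^2\le2(1+\sqrt2)^2K\le12K .$$
The triangle inequality over the $D$ rounds completes the proof. ∎

We turn part (a) into an invariant of the target. For $a=(i,j)$ with $i\ne j$, let $B_a=b_i^\dagger b_j$ on $\mathcal H_k$. Put $w=n(n-1)$ and $\gamma=k(n-k)$. These $w$ operators are orthogonal, have equal norms, and satisfy
$$\sum_aB_a^\dagger B_a=\sum_aB_aB_a^\dagger=\gamma\cdot1 .\tag{3}$$
Let $P$ be the orthogonal projection of $\operatorname{End}(\mathcal H_k)$ onto their span. For a unitary $T$, let $P_T$ project onto the span of the $TB_aT^\dagger$. Define the *leakage* $\ell(T)\ge0$ by
$$\ell(T)^2=\frac1{\gamma d}\sum_a\|(1-P)(TB_aT^\dagger)\|^2=1-\frac{\operatorname{Tr}PP_T}w=\frac{\|P-P_T\|^2}{2w}.$$
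The last expression shows that $\ell(TT')\le\ell(T)+\ell(T')$.

**Lemma 5.** If an $n$-qubit HWP circuit $U$ of size $S$ has $\mathcal L(U,T)\le\varepsilon$, then
$$\ell(T)\le2\sqrt{2\varepsilon}+14\sqrt{Sk}/n+\sqrt{2/n}.$$

*Proof.* Choose the phase of $T$ so that $\|T-U\|^2\le2\varepsilon d$. By (3),
$$\sum_a\|TB_aT^\dagger-UB_aU^\dagger\|^2\le4\gamma\|T-U\|^2 .$$
This gives the first term.

Put $A_i=Ub_i^\dagger U^\dagger$ and $A_i'=b^\dagger(ue_i)$. On $\mathcal H_{k-1}$, both $\sum_iA_i^\dagger A_i$ and $\sum_iA_i'^\dagger A_i'$ equal $(n-k+1)\cdot1$. We have
$$UB_{ij}U^\dagger-A_i'A_j'^\dagger=\Delta_iA_j^\dagger+A_i'\Delta_j^\dagger .$$
By Lemma 4(a), the squared norms of these differences sum to at most $96(n-k+1)S\tau$. Since $(n-k+1)d_{k-1}=kd$, this is at most $192(Sk/n^2)\gamma d$, which gives the second term.

Finally, $(1-P)(A_i'A_j'^\dagger)=\sum_xu_{xi}\overline{u_{xj}}\,\hat n_x$. These squared norms sum to at most $\sum_x\|\hat n_x\|^2=kd\le(2/n)\gamma d$. ∎

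Fermi statistics enters in the next lemma. Fix an encoding $E$ and put $F_{ij}=Ef_i^\dagger f_jE^\dagger$ for $i\ne j$. These operators are also orthogonal, have equal norms, and satisfy (3). Let $P'$ project onto their span $\mathcal V_F$.

**Lemma 6.** For all sufficiently large $n$, uniformly in $k$ and $E$, the overlap $\alpha=\operatorname{Tr}(PP')/w$ is at most $29/30$.

*Proof.* The matrix of inner products between the normalized $F_b$ and $B_a$ is a contraction of squared norm $\alpha w$. Its trace norm is therefore at least $\alpha w$. Polar decomposition gives a $w\times w$ unitary $\Theta$ such that $F_a'=\sum_b\Theta_{ab}F_b$ satisfies
$$\sum_a\|B_a-F_a'\|^2\le2(1-\alpha)\gamma d .$$
Extend $\Theta$ to $\mathbb C^n\otimes\mathbb C^n$ by fixing each $e_i\otimes e_i$.

In $(\mathbb C^n)^{\otimes4}\otimes\operatorname{End}(\mathcal H_k)$, define the unit vector
$$\xi_B=\frac1{\gamma\sqrt d}\sum_{i\ne j,\ l\ne m}e_i\otimes e_j\otimes e_l\otimes e_m\otimes B_{ij}B_{lm},$$
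and define $\xi_F$ in the same way. The $F_a'$ satisfy (3), and $B_aB_b-F_a'F_b'=(B_a-F_a')B_b+F_a'(B_b-F_b')$. Thus $\|\xi_B-\Theta^{\otimes2}\xi_F\|^2\le8(1-\alpha)$, that is,
$$\operatorname{Re}\langle\xi_B,\Theta^{\otimes2}\xi_F\rangle\ge1-4(1-\alpha).\tag{4}$$

We now bound this overlap from above. Split each vector as $\xi^0+\xi^1$, where $\xi^0$ contains the terms with four distinct indices. In both cases
$$\|\xi^0\|^2=\beta:=\Big(1-\frac1k\Big)\Big(1-\frac1{n-k}\Big)\ge\frac12-\frac1n .$$
Let $X$ exchange the indices $i,l$, and let $Y$ exchange $j,m$. Both fix $\xi_B^0$, and both negate $\xi_F^0$. The operators belonging to different choices of $(\{i,l\},\{j,m\})$ are orthogonal and have equal norms. Hence the reduced state of each $\xi^0$ on $(\mathbb C^n)^{\otimes4}$ is $\beta/r$ times a projection of rank $r=\binom n2\binom{n-2}2$.

Each $\xi^1$ is supported on at most $6n^3$ index tuples. The two cross terms in the overlap are therefore at most $\sqrt{6n^3/r}=O(n^{-1/2})$ each. The term pairing $\xi_B^1$ with $\xi_F^1$ is at most $1-\beta$.

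For the remaining term, put $\tilde X=\Theta^{\dagger\otimes2}X\Theta^{\otimes2}$. The projection $(1+X)/2$ fixes $\xi_B^0$, and the projection belonging to $\xi_F^0$ is at most $(1-X)(1-Y)/4$. So
$$|\langle\xi_B^0,\Theta^{\otimes2}\xi_F^0\rangle|^2\le\frac{\beta^2}{8r}\operatorname{Tr}\big[(1+\tilde X)(1-X)(1-Y)\big].$$
The full swap $XY$ commutes with $\Theta^{\otimes2}$, so the trace equals
$$n^4+n^2-\operatorname{Tr}\tilde XX-\operatorname{Tr}\tilde XY .$$
Expanding in coordinates gives $\operatorname{Tr}\tilde XX=\operatorname{Tr}[(NN^\dagger)^2]\ge0$, where $N_{(i,p),(j,s)}=\Theta_{(i,j),(p,s)}$. Exchanging the roles of $p$ and $s$ gives $\operatorname{Tr}\tilde XY\ge0$. The remaining term is thus at most $\beta/\sqrt2+O(1/n)$.

Comparing with (4), we get $4(1-\alpha)\ge\frac12(1-2^{-1/2})-O(n^{-1/2})$. The constant on the right exceeds $0.146$, which is more than $4/30$. ∎

*Proof of Theorem 3.* Let $\mathbb G$ be the compact group of monomial unitary $n\times n$ matrices. It acts on $\operatorname{End}(\mathcal H_k)$ by conjugation with $T_g=E\Gamma(g)E^\dagger$. Let $\bar P=\mathbb E_gP_{T_g}$ be the Haar average. It commutes with the action, and
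$$0\le\bar P\le1,\qquad\operatorname{Tr}\bar P=w,\qquad\mathbb E_g\,\ell(T_g)^2=1-\operatorname{Tr}\bar P^2/w .$$

We decompose the action in the encoded Slater basis. Under diagonal matrices, $|x\rangle\langle x'|$ transforms by the character $x-x'\in\mathbb Z^n$. Every invariant subspace is the sum of its character spaces, and permutations permute these spaces. There are three cases.

1. *The character has $h\ge2$ entries equal to $+1$.* Its orbit has $\binom nh\binom{n-h}h=\Omega(n^3)$ elements.
2. *The character is $e_i-e_j$.* Its space consists of the operators $f_i^\dagger f_j\phi$, where $\phi$ is a function of the other occupation numbers. The stabilizer $S_{n-2}$ acts on $\phi$ as in Lemma 2. Constant $\phi$ gives $\mathcal V_F$, which is irreducible of dimension $w$. Any nonconstant component generates a subspace of dimension $w\cdot\Omega(n)$.
3. *The character is zero.* These are the diagonal operators. In Lemma 2, the terms $j\le2$ form a subspace $\mathcal V_0$ of dimension $w/2$. The other terms have dimension $\Omega(n^3)$.

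Thus $\operatorname{End}(\mathcal H_k)=\mathcal V_F\oplus\mathcal V_0\oplus\mathcal V_\infty$, where every nonzero invariant subspace of $\mathcal V_\infty$ has dimension $\Omega(n^3)$. For large $n$ the three summands share no irreducible constituent, so $\bar P$ preserves each of them.

On $\mathcal V_F$, Schur's lemma makes $\bar P$ the scalar $\alpha$. On $\mathcal V_0$, its trace is at most $\min\{w/2,(1-\alpha)w\}$. On $\mathcal V_\infty$, its eigenspaces are invariant, so its eigenvalues are at most $w/\Omega(n^3)=O(1/n)$. With Lemma 6,
$$\frac{\operatorname{Tr}\bar P^2}w\le\alpha^2+\min\{\tfrac12,1-\alpha\}+O(1/n)\le1-\frac{29}{900}+O(1/n).$$
For large $n$, some $g$ therefore has $\ell(T_g)\ge0.17$.

Every permutation is a product of two involutions, so $\Gamma(g)$ is a product of two layers. By subadditivity, one of them has encoded leakage at least $0.085$. Lemma 5 with $\varepsilon=10^{-4}$ then gives $14\sqrt{Sk}/n\ge0.05$ for large $n$, and the theorem follows. ∎

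Gates of higher but bounded order do not help. For weight-preserving gates on $r$ qubits, the proof of Lemma 4(a) has $rS$ terms, each at most $(1+\sqrt r)\sqrt{r(r+1)}\,\tau$. Theorem 3 then holds with $10^{-5}$ replaced by a constant depending on $r$.

### B. Nearly Optimal 2-Local HWP Circuit

**Theorem 7.** Let $2\le k\le n/2$ and $0<\varepsilon\le1/2$, and let $T$ be the JW image of a layer. There is a random $n$-qubit HWP circuit $U$ of depth
$$O\Big(\frac nk\,\log^2k\,\log^3\frac k\varepsilon\Big)$$
such that $\mathbb E\|(U-T)\psi\|^2\le\varepsilon$ for every unit $\psi\in\mathcal H_k$. In particular, some fixed circuit of this depth has $\mathcal L(U,T)\le\varepsilon$.

Let $m\le3n/k$ be the least even integer with $m\ge2n/k$. Put
$$\delta=\varepsilon/16,\qquad\lambda=\lceil2\log(k/\delta)\rceil,\qquad M=\lambda m .$$
A *register* is a set of $M$ qubits divided into $\lambda$ cells, each consisting of $m/2$ ordered pairs. On a basis state, its *value* $z\in\mathbb F_2$ is the parity of the first qubits of all its pairs. It is *live* if some cell has odd weight. A live register can serve as one bit of memory.

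**Lemma 8.** Let $J$ be a set of at most $8M$ qubits outside a register. There is an HWP circuit of depth $O(\lambda^3m)$, acting on $J$ and the register, with these properties:

- It permutes basis states up to phases.
- It preserves the bits in $J$ and the weight of each pair.
- If the register is live, it adds the parity of $J$ to $z$.

*Proof.* For $V\in U(2)$, let $\hat V=1\oplus V\oplus\det V$ act on the weight $0$, $1$ and $2$ spaces of a pair. The map $V\mapsto\hat V$ is a homomorphism.

Fix a cell, and let $h$ be a Boolean function of qubits outside it. Write $C(h,V)$ for the operation that applies $\hat V$ to every pair of the cell when $h=1$. Call a traceless Hermitian unitary in $U(2)$ a reflection. Say that $h$ has *cost* $t$ if, for every reflection $R$, there is a phase $\omega$ such that $C(h,\omega R)$ has an HWP circuit of depth $t$.

A parity of $s$ bits has cost $O(s+m)$. Indeed, controlled-$Z$ gates between these bits and the first qubits of the pairs implement a diagonal reflection, in depth $\max\{s,m/2\}$. Conjugating the pairs gives every other reflection. One more uncontrolled $\hat R$ gives the negated parity.

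If $h$ and $h'$ have cost $t$, then $hh'$ has cost $4t$. To see this, note that the group commutator of $C(h,\omega R)$ and $C(h',\omega'R')$ is $C(hh',(RR')^2)$. When the Bloch vectors of $R$ and $R'$ meet at angle $\pi/4$, we have $(RR')^2=\mathrm iR''$. Every reflection $R''$ arises this way.

Let $p$ be the parity of $J$, and let $\nu_r$ be the parity of cell $r$. By a balanced product tree,
$$h_r=p\prod_{r'<r}(1-\nu_{r'})$$
has cost $O(\lambda^2m)$. For $r=1,\dots,\lambda$ in turn, apply $C(h_r,\omega\sigma_x)$ to cell $r$.

When $h_r=1$, this swaps every pair of the cell up to phases. It preserves all cell parities and adds $\nu_r$ to $z$. The total change is $p\sum_r\nu_r\prod_{r'<r}(1-\nu_{r'})$, which equals $p$ if the register is live. ∎

*Proof of Theorem 7.* Choose a permutation $\pi$ that sends the modes of each gate to consecutive positions. A gate on consecutive modes is an HWP gate under JW. By (1), $T=Z_\pi VZ_\pi$ for an HWP circuit $V$ of depth one.

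We will construct a random circuit $\tilde Z$ that is always diagonal with entries $\pm1$. For each $x$ of weight $k$, it will agree with $Z_\pi$ at $x$ with probability at least $1-\delta$. Then $\mathbb E\|(\tilde Z-Z_\pi)\psi\|^2\le4\delta$ for each unit $\psi$. For $U=\tilde ZV\tilde Z$ we have
$$U-T=\tilde ZV(\tilde Z-Z_\pi)+(\tilde Z-Z_\pi)VZ_\pi ,$$
so the mean squared error is at most $16\delta=\varepsilon$. Averaging over a basis and using $\mathcal L(U,T)\le\|U-T\|^2/d$ gives the last claim of the theorem.

If $M>n/100$, apply a controlled-$Z$ gate to each inverted pair. This is exact and has depth at most $n=O(M)$. Assume from now on that $M\le n/100$.

*1) Random registers.* Divide the qubits into three nearly equal parts. Inside each part, form at least $n/(4M)$ disjoint registers. Relabel this whole layout by a uniformly random permutation.

Fix $x$. By Lemma 1, the parity of a union of $j$ cells of one register has bias at most $e^{-jmk/(2n)}\le e^{-j}$. Expanding the indicator that all cells are even, the register fails to be live with probability at most
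$$\Big(\frac{1+e^{-1}}2\Big)^\lambda\le2^{-\lambda/2}\le\delta/k .$$
There are at most $k$ registers, so all are live with probability at least $1-\delta$.

*2) Separating data from memory.* Modulo 2, $Q_\pi$ is the sum of its restrictions to the three parts and to the three unions of two parts. It suffices to implement the sign of one such restriction, say to a set $A$. We use the registers of a part disjoint from $A$.

*3) Divide and conquer.* List $A$ in increasing order. Repeatedly halve every segment longer than $8M$. This takes $O(\log k)$ levels. Inversions inside the final segments are handled by controlled-$Z$ gates in depth $O(M)$.

At a given level, we must handle the inversions between the left and right halves of each segment being split. Sort each such segment by $\pi$ and cut it into chunks of size $8M$, the last possibly shorter. There are at most $n/(4M)$ chunks in total, so each chunk $s$ gets its own register, with value $z_s$.

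Let $p_s$ and $p_s'$ be the parities of the qubits of chunk $s$ that lie in the left and right half, respectively. Up to terms within single chunks, the required quadratic form is
$$p\cdot\Lambda p'=\sum_{\text{segments}}\ \sum_{s\ge t}p_sp_t',$$
where $\Lambda$ takes prefix sums within each segment. The terms within chunks again cost depth $O(M)$.

*4) Computing in the registers.* We use three circuits.

- $\mathcal A$ adds $p_s'$ to $z_s$ for all $s$ in parallel, by Lemma 8.
- $\mathcal Z$ applies $(-1)^{p\cdot z}$, using controlled-$Z$ gates in depth $O(M)$.
- $\mathcal C$ maps $z$ to $\Lambda z$.

To build $\mathcal C$ within a segment, add each $z_{2s-1}$ to $z_{2s}$, recurse on the even positions, and then add each $z_{2s}$ to $z_{2s+1}$. This takes $O(\log k)$ rounds of disjoint additions. Each addition is an instance of Lemma 8, because a register value is a parity of $M/2$ qubits.

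The circuits $\mathcal A$ and $\mathcal C$ permute basis states up to phases. They preserve $p$, $p'$ and liveness. Hence $\mathcal D=\mathcal C^\dagger\mathcal Z\mathcal C$ and $\mathcal A^\dagger\mathcal D\mathcal A\mathcal D$ are diagonal with entries $\pm1$ on all inputs. If all registers are live, the latter has entry
$$(-1)^{p\cdot\Lambda(z+p')+p\cdot\Lambda z}=(-1)^{p\cdot\Lambda p'},$$
as required. Multiplying over the levels and the six restrictions gives $\tilde Z$, in depth $O(\lambda^3m\log^2k)$. ∎

The construction can use only the BS gate of [1], in both orientations, with constant overhead and up to a global phase. On the weight-one space of a pair, the two BS generators are projections $H,H'$ with orthogonal Bloch vectors. Euler angles and the identity
$$e^{\mathrm i\theta H}e^{\mathrm i\pi H'}e^{\mathrm i\theta H}e^{\mathrm i\pi H'}=e^{\mathrm i\theta}$$
give every gate $1\oplus V\oplus1$ from seven BS gates. A general HWP round differs from a round of these gates by a phase and a factor $\exp(\mathrm i\sum_i\theta_i\hat n_i)$. On $\mathcal H_k$, that factor is, up to phase, two rounds of gates $\exp(\mathrm i\phi_i(\hat n_i-\hat n_{i+1}))$, which again have the form $1\oplus V\oplus1$.

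A round contains at most $n$ gates. Theorems 3 and 7 therefore give the two-sided bound on $D_\varepsilon(n,k)$ stated in the Introduction.

## V. Applications

Both results in this section are analytical and use the JW encoding.

### A. Results for the Fermi–Hubbard Model

#### 1) Problem Definition

Suppose $2L$ divides $n$ and $n\ge8L$. Cut the modes into consecutive rows of length $L$, and let $\pi$ exchange rows $2r-1$ and $2r$ for every $r$. Let $T_L$ be the JW image of
$$\prod_{a\text{ in odd rows}}\exp\Big(\frac{\mathrm i\pi}2\big(f_a^\dagger f_{a+L}+f_{a+L}^\dagger f_a\big)\Big).$$
Then $T_L=\mathrm i^kO_\pi Z_\pi$. For $n=2L^2$ with $L$ even, this is a vertical hopping layer of the spinful $L\times L$ model, ordered by spin and then by rows.

The form $Q_\pi$ is a sum of products of two row parities. Unconstrained circuits compute its sign with CNOT trees, using $O(n)$ gates and depth $O(\log n)$. HWP circuits implement $T_L$ exactly with $O(nL)$ gates.

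#### 2) Results

**Theorem 9.** Put $\mu=\min\{1,kL/n\}$.

(a) If $n\mu\ge50$, every $n$-qubit HWP circuit with loss at most $\mu/200$ for $T_L$ has at least $n\min\{L,n/k\}/2500$ gates.

(b) Let $L=n/8$. Let $U$ be an HWP circuit with any number of ancilla qubits, in a state $\varphi$ of mean weight $a$. Suppose that
$$\frac1d\sum_{|x|=k}\big\|U|x\rangle|\varphi\rangle-(T_L|x\rangle)|\varphi\rangle\big\|^2\le10^{-4}.$$
Then $U$ has depth $D\ge\frac1{100}\sqrt{n/(k+a)}-2$.

*Proof.* Write $\zeta(x)=(-1)^{Q_\pi(x)}$. For $i\ne j$, put $\kappa_{ij}=\mathbb E_y[\zeta(y+i)\zeta(y+j)]$, where $y$ is a uniform $(k-1)$-subset avoiding $i$ and $j$.

At least three quarters of the pairs $(i,j)$ lie in different row pairs. For these, the product of signs is the parity of $y$ on a fixed set of $2L$ other modes. Lemma 1 gives
$$|\kappa_{ij}|\le e^{-3kL/(4n)}.\tag{5}$$

(a) We have $P(Z_\pi B_{ij}Z_\pi)=\kappa_{ij}B_{ij}$, and conjugation by $O_\pi$ preserves the range of $P$. Thus
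$$\ell(T_L)^2=1-\operatorname{avg}_{i\ne j}\kappa_{ij}^2\ge\tfrac34(1-e^{-3\mu/2})\ge\mu/2 .$$
Lemma 5 gives $14\sqrt{Sk}/n\ge0.3\sqrt\mu$, which implies the claim.

(b) Append one round of swaps to undo $O_\pi$, and call the result $U$ again. Put $K=k+a$ and $h=n-k+1$. Choose a uniform $(k-1)$-subset $y$ of the system and a uniform system mode $i\notin y$. The hypothesis gives
$$\big|\mathbb E\,\zeta(y+i)\langle y+i,\varphi|U|y+i,\varphi\rangle\big|\ge1-10^{-4}.$$
With $\chi_y=U|y,\varphi\rangle$, we have $U|y+i,\varphi\rangle=b^\dagger(ue_i)\chi_y+\Delta_i\chi_y$. By Lemma 4(b), applied to all the qubits, the second term contributes at most $(D+1)\sqrt{12K/h}$.

The first term contributes at most $\mathbb E_y\|\eta_y\|/h$, where
$$\eta_y=\sum_{i\notin y}\zeta(y+i)\,b(ue_i)b_i^\dagger|y,\varphi\rangle=\sum_{i\notin y}\zeta(y+i)\big(\overline{u_{ii}}+b_i^\dagger b(ue_i)\big)|y,\varphi\rangle .$$
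The vectors $b_i^\dagger b(ue_i)|y,\varphi\rangle$ are orthogonal for distinct $i$, and their squared norms sum to at most $K$. By (5) and $k\ge2$,
$$\mathbb E_y\Big|\sum_{i\notin y}\zeta(y+i)\overline{u_{ii}}\Big|^2\le h+h^2\big(\tfrac14+\tfrac34e^{-3/16}\big)\le h+(0.94h)^2 .$$
Combining these estimates,
$$0.05\le(D+1)\sqrt{12K/h}+1/\sqrt h+\sqrt K/h\le(D+2)\sqrt{24K/n}.$$
This proves (b). ∎

For large Hubbard lattices with $2\le k\le2L$ particles, the exact ancilla-free HWP cost of this layer is therefore $\Theta(n^{3/2})$ gates, against $O(n)$ without the symmetry. Part (b) shows that empty ancillas cannot restore polylogarithmic depth for $T_{n/8}$ in a dilute system. That depth requires at least $n/\operatorname{polylog}n$ particles in total.

### B. Results for Ground-State Preparation

#### 1) Problem Definition

A variational eigensolver prepares one state rather than a whole unitary. Rare collisions can obstruct this task too.

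Let $q\ge3$, $n=6q^2$ and $k=3$. Label three consecutive groups of $q^2$ modes by $(r,a,b)$, with $r\in\{1,2,3\}$ read cyclically and $a,b\in[q]$. The other $3q^2$ modes are spare. Define the two-body Hamiltonian
$$H=3-\sum_{r=1}^3\Phi_r,\qquad\Phi_r=\sum_{a,c}p_{rac}^\dagger p_{rac},\qquad p_{rac}^\dagger=\frac1{\sqrt q}\sum_bf^\dagger_{r,a,b}f^\dagger_{r+1,b,c}.$$

#### 2) Results

**Theorem 10.** On $\mathcal H_3$, the Hamiltonian $H$ has a unique ground state $\psi$, with energy $0$ and gap $1$. An unconstrained $n$-qubit circuit prepares $\psi$ in depth $O(\log n)$. Every state prepared from a weight-three basis state by an $n$-qubit HWP circuit of depth $D$ has energy at least $1-900(D+1)^2/q$.

*Proof.* *Spectrum.* The Hamiltonian conserves the particle number $N_r$ of each group. The operator $\Phi_r$ is a sum of projections, one for each pair of particles from groups $r$ and $r+1$. So $\Phi_r\le N_rN_{r+1}$, and $H\ge1$ unless $N_1=N_2=N_3=1$.

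In that remaining subspace, the $\Phi_r$ are commuting projections onto maximally entangled states of the shared labels. Their only common fixed vector is
$$\psi=q^{-3/2}\sum_{a,b,c}|\{(1,a,b),(2,b,c),(3,c,a)\}\rangle .$$
Thus $H\psi=0$, the gap is $1$, and $H\ge1-|\psi\rangle\langle\psi|$.

*Unconstrained circuit.* On $3q$ spare qubits, prepare uniform one-hot encodings of $a$, $b$ and $c$ by binary trees of rotations. For each group in turn, fan out its two labels into $2q^2$ spare qubits, write the occupations with Toffoli gates, and undo the fan-out. Then erase each label bit by adding to it the parity of the corresponding row of occupations. Each step has depth $O(\log q)$.

*Lower bound.* Embed $\mathcal H_3$ in $(\mathbb C^n)^{\otimes3}$ as the symmetric tensors with distinct indices. Then $\psi$ is $6^{-1/2}$ times the sum of the six permutations of
$$\psi_0=q^{-3/2}\sum_{a,b,c}e_{1ab}\otimes e_{2bc}\otimes e_{3ca}.$$
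By Cauchy–Schwarz, contracting any two factors of $\psi_0$ with unit vectors leaves a vector of squared norm at most $q^{-3}$.

Consider a round $G$ of the inverse circuit $U^\dagger$, with one-particle matrix $g$. Regard idle qubits as one-qubit gates, and extend $G$ by the identity outside $\mathcal H_3$. Let $\Pi$ project onto the triples with two indices in the same gate. On symmetric tensors killed by $\Pi$, the round $G$ agrees with $g^{\otimes3}$.

At most $2n$ ordered pairs of indices share a gate. For every $v\in U(n)$, it follows that $\|\Pi v^{\otimes3}\psi_0\|^2\le6nq^{-3}=36/q$. Hence
$$\|(G-g^{\otimes3})v^{\otimes3}\psi\|\le2\sqrt6\cdot6/\sqrt q\le30/\sqrt q .$$
Summing over the rounds, $U^\dagger\psi$ is within $30D/\sqrt q$ of $v^{\otimes3}\psi$, where $v$ is now the one-particle matrix of $U^\dagger$. The overlap of $v^{\otimes3}\psi$ with any basis state is at most $6q^{-3/2}$. Therefore $|\langle\psi|U|x\rangle|\le30(D+1)/\sqrt q$, which gives the energy bound. ∎

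## VI. Conclusion

On $n$ fully connected qubits without ancillas, the worst fermionic layer costs HWP depth $n/k$ up to logarithmic factors, at small inverse-polynomial or constant loss. No unitary encoding into the weight-$k$ sector improves on this. Gate-by-gate symmetry is therefore cheap for fermionic layers at constant filling. It is polynomially expensive when $k\le n^{1-\Omega(1)}$, as for a fixed molecule in a growing basis.

Theorem 3 concerns a single layer. It does not show that the costs add when many layers are compiled together. The Hamiltonian in Theorem 10 is a constructed example, and we make no corresponding claim about molecular or Hubbard ground states. It remains open whether the logarithmic gap can be closed, whether Theorem 7 can be made exact, and whether the bound with ancillas is tight.

## References

[1] G. Yan, K. Pan, R. Wang, M. Ran, H. Chen and J. Yan, "Universal 2-local symmetry-preserving quantum neural networks for fermionic systems," arXiv:2412.04825.

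[2] I. Marvian, "Restrictions on realizable unitary operations imposed by symmetry and locality," *Nat. Phys.* 18, 283 (2022).

[3] G. Bai and I. Marvian, "Synthesis of energy-conserving quantum circuits with XY interaction," arXiv:2309.11051.

[4] I. D. Kivlichan et al., "Quantum simulation of electronic structure with linear depth and connectivity," *Phys. Rev. Lett.* 120, 110501 (2018).

[5] C. Cade, L. Mineh, A. Montanaro and S. Stanisic, "Strategies for solving the Fermi-Hubbard model on near-term quantum computers," *Phys. Rev. B* 102, 235122 (2020).

[6] N. Maskara et al., "Fast simulation of fermions with reconfigurable qubits," arXiv:2509.08898.

[7] N. Constantinides et al., "Low-depth fermion routing without ancillas," arXiv:2510.05099.

[8] G. Aigner, B. Klaver, M. Lanthaler and W. Lechner, "Fermion lattices can be simulated by same-size qubit lattices with O(1) interaction overhead," arXiv:2605.12600.

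[9] D. Li, S. Xu and Y. Ding, "Asymptotically optimal depth fermionic permutation on 2D grid quantum architecture without ancillas," arXiv:2605.26041.

[10] M. West, M. Cerezo and M. Larocca, "Strong matchgate designs in nearly optimal depth," arXiv:2609.26677.

[11] X. Chen, Y. Gu and A. Lucas, "Many-body quantum dynamics slows down at low density," arXiv:2007.10352.

[12] T. Yada, "Optimal scaling of unitary design formation in U(1)-symmetric random circuits: A bottleneck slower than charge transport," arXiv:2609.39458.

[13] S. Bravyi, A. Kliesch, R. Koenig and E. Tang, "Obstacles to variational quantum optimization from symmetry protection," *Phys. Rev. Lett.* 125, 260505 (2020).

[14] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.* 26, 1510 (1997).

[15] P. Zanardi, "Entanglement of quantum evolutions," *Phys. Rev. A* 63, 040304 (2001).

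[16] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.* 38, 150 (1989).

[17] A. Barenco et al., "Elementary gates for quantum computation," *Phys. Rev. A* 52, 3457 (1995).

[18] R. E. Ladner and M. J. Fischer, "Parallel prefix computation," *J. ACM* 27, 831 (1980).

[19] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.* 27, 734 (1983).

[20] G. D. James, *The Representation Theory of the Symmetric Groups*, Lecture Notes in Mathematics 682, Springer (1978).
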